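# LOW RISK SELECTION AMONG ALL HIERARCHICAL POLYNOMIAL FITS TO AN INCOMPLETE MULTI-WAY LAYOUT

Claude

*Autonomous unpublished manuscript*

Key words: submodel selection, aliasing, lower sets, minimax excess risk.

**Abstract:** An incomplete $k$-way layout with $q$ observed cells may admit more than $2^q$ hierarchical tensor product submodels. The theorem of Beran (2004) on selection by estimated risk allows $o(q^{1/2})$ candidates. We prove that, for $k\ge2$ and polynomial or discrete cosine bases, the hierarchical submodels yield at most $\exp(2kq^{1-1/k})$ distinct fits, whichever cells are observed. Under Gaussian errors and with a consistent variance estimator, the conclusions of that theorem therefore hold for every class of such submodels when $k\le\log q/\log\log q$. They can fail when $k$ is of order $\log q$, and they can fail for other bases. For fixed $k\ge3$, selection from the entire hierarchical class has excess risk $O(q^{-1/k})$, apart from the error in estimating the variance, uniformly over layouts and mean vectors. No estimator has a better worst-case rate. For $k=2$ the same holds up to a logarithmic factor.

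## 1 Introduction

A regression design with $k$ covariates is an incomplete $k$-way layout, usually a very sparse one. The customary submodels for its means are hierarchical: a term enters only together with the terms of lower order that it contains. Beran (2004) chose among tensor product submodels by minimizing the risk estimate of Mallows (1973). His Theorem 3 states that the loss, risk and estimated risk of the chosen fit all approach the smallest risk in the candidate class $\mathcal Q$ as the number $q$ of observed cells grows. The convergence is uniform over means with bounded signal-to-noise ratio. The theorem requires that $\#\mathcal Q=o(q^{1/2})$ and that the variance be estimated with error $o(1/\#\mathcal Q)$.

General model selection theory, developed by Li (1987) and Birgé and Massart (2001) among others, admits larger classes. For known variance and bounded signal-to-noise ratio, the bounds of Bellec (2018), Bellec and Zhang (2021), and Cauchois, Ali and Duchi (2021) give excess risk of order $(q^{-1}\log\#\mathcal Q)^{1/2}$. In a sparse layout, however, the logarithm of the number of hierarchical submodels can exceed $q$. Results that exploit structure cover ordered candidates (Kneip (1994)) or candidates diagonal in a common orthonormal basis, as in a complete balanced layout (Beran and Dümbgen (1998, 2010)). Cohen, Migliorati and Nobile (2017) optimize over hierarchical polynomial spaces for random designs large enough to make every candidate well conditioned.

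This paper treats arbitrary incomplete layouts, in which the candidate projections need not commute and the submodels may be heavily aliased. For polynomial or cosine bases and Gaussian errors, we obtain the following.

- The limit theorem holds for every class of hierarchical submodels if $kq^{-1/k}\to0$ and the variance estimator is uniformly consistent in mean. No rate of consistency is needed.
- For fixed $k\ge3$ and a class closed under sums, such as the entire hierarchical class, the error is $O(q^{-1/k})$ plus the order of the error in the variance estimator. This rate is minimax. Even in a complete layout, the cardinality bounds for selection quoted above give only its square root.
- For fixed $k$ and Beran's own tensor product classes with hierarchical ANOVA terms, the corresponding rate is $(q^{-1}\log\log q)^{1/2}$, however many degrees are tried.

The new ingredients are two dimension inequalities for polynomial spaces restricted to a finite set, proved in Section 2. Section 3 derives the risk bounds and the lower bounds. Section 4 illustrates them.

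## 2 Hierarchical candidate fits

There are $k\ge2$ factors, and factor $l$ has $p_l$ levels. A set of $q$ cells is observed, each at least once, giving $n$ observations in all. We identify a function on the observed cells with the vector in $R^n$ that repeats each value once per observation. These vectors form a $q$-dimensional space $\mathcal F$, with orthogonal projection $M$. The saturated model is

$$y=\eta+\epsilon,\qquad \eta\in\mathcal F,\qquad \epsilon\sim N(0,\sigma^2I_n).\tag{1}$$

A subspace $V\subset\mathcal F$, with orthogonal projection $P_V$ and dimension $r(V)$, defines the candidate fit $\hat\eta(V)=P_Vy$. No candidate subspace is assumed to contain $\eta$.

### 2.1 Tensor product submodels

Assign distinct real scores to the levels of each factor, and let $x_l$ denote the score of factor $l$. Write $\mathbb N=\{1,2,\ldots\}$ and order $\mathbb N^k$ coordinatewise. For $c\in\mathbb N^k$, let $f_c=\prod_lx_l^{c_l-1}\in\mathcal F$. For finite nonempty $\mathcal C\subset\mathbb N^k$, put

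$$V(\mathcal C)=\operatorname{span}\{f_b: b\le c\text{ for some }c\in\mathcal C\}.\tag{2}$$

We call these spaces *hierarchical* and denote their collection by $\mathcal H$. The indices $b$ in (2) form a *lower set*, and its maximal elements are its *corners*. The corners form an antichain, meaning that no two of them are comparable. The class $\mathcal H$ contains $\mathcal F$ and is closed under sums of subspaces.

*Ordinal factors.* Using the numerical levels as scores gives polynomial fits. The discrete cosine basis corresponds to the score $\cos[(2i-1)\pi/(2p_l)]$ at level $i$, because $\cos jt$ is a polynomial of degree $j$ in $\cos t$.

*Nominal factors.* Take any distinct scores and require $c_l\in\{1,p_l\}$ for every $c\in\mathcal C$. The resulting subclass is closed under sums. So are the subclasses obtained by capping degrees or orders of interaction.

*One degree per factor.* Let $\mathcal A$ be a nonempty family of subsets of $\{1,\ldots,k\}$ that is closed under taking subsets. For $c\in\mathbb N^k$, let $c^S$ agree with $c$ on $S$ and equal 1 elsewhere. Define

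$$V(\mathcal A,c)=V(\{c^S:S\in\mathcal A\}).\tag{3}$$

For the bases just described, this is the fitted space generated by the projection $Q_{\mathcal A}(c)$ of Beran (2004).

### 2.2 The number and spacing of the fits

In a complete layout, the dimension of a submodel is the size of its lower set. For fixed $k$, the logarithm of the number of lower sets of size $r$ has order $r^{1-1/k}$ (Bhatia, Prasad and Arora (1997)). In an incomplete layout the monomials satisfy linear relations, which Pistone and Wynn (1996) described through the ideal of the design. A large lower set may then span a small space. As Section 4 shows, that space need not be spanned by any lower set of linearly independent monomials. Nevertheless, the order of the count survives.

**Theorem 1** *For real $r\ge1$, let $\mathcal H_r=\{V\in\mathcal H:r(V)\le r\}$. The following hold for every layout and every choice of scores.*

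*(a) $\log\#\mathcal H_r\le2kr^{1-1/k}$.*

*(b) For each integer $\lambda$ with $2\le\lambda\le r^{1/k}$, there is a list $\mathcal N\subset\mathcal H_r$ with*

$$\log\#\mathcal N\le2k\lambda^{k-1}[3+\log_2(r/\lambda^k)]^{k-1}$$

*such that every $V\in\mathcal H_r$ contains some $V^-\in\mathcal N$ with $r(V)-r(V^-)\le kr/\lambda$.*

Neither bound involves the numbers of levels. The proof rests on two lemmas. Both use the fact that multiplying a linear relation by $x_l$ gives another relation, the principle behind classical growth bounds for Hilbert functions.

**Lemma 1** *Every $V\in\mathcal H$ equals $V(\mathcal C)$ for an antichain $\mathcal C$ such that*

$$\sum_{c\in\mathcal C}c_l\le r(V),\qquad 1\le l\le k.\tag{4}$$

*Proof.* Choose a lower set $A$ of least cardinality whose monomials span $V$, and let $\mathcal C$ be its set of corners. No linear relation among $\{f_b:b\in A\}$ involves a corner, since that corner could then be deleted.

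Fix $l$ and let $e_l$ be the $l$-th unit vector. The indices $c-te_l$, with $c\in\mathcal C$ and $0\le t<c_l$, are distinct because $\mathcal C$ is an antichain. Suppose their monomials satisfy a nontrivial relation, and let $t_0$ be the least $t$ that carries a nonzero coefficient. Multiplying by $x_l^{t_0}$ gives a relation among monomials of $A$ that involves a corner, which is impossible. Hence these $\sum_cc_l$ elements of $V$ are linearly independent. ∎

**Lemma 2** *Let $0<\theta\le1$. Obtain $\mathcal C'$ from $\mathcal C$ by replacing each coordinate $c_l$ of each element by $\lceil\theta c_l\rceil$. Then $\dim V(\mathcal C')\ge\theta^k\dim V(\mathcal C)$.*

*Proof.* It suffices to change a single coordinate $l$ and obtain the factor $\theta$. Write $x=x_l$, and let $\Pi_h$ be the $h$-dimensional space of formal polynomials in $x$ of degree less than $h$. List the monomials in the other variables that occur in (2) as $w_1,\ldots,w_J$, in such an order that

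$$V(\mathcal C)=\sum_j\Pi_{h_j}w_j,\qquad h_1\ge\cdots\ge h_J.$$

Then $V(\mathcal C')=\sum_j\Pi_{g_j}w_j$ with $g_j=\lceil\theta h_j\rceil$. The gaps $h_j-g_j=\lfloor(1-\theta)h_j\rfloor$ are nonincreasing in $j$.

Let $E_j$ and $F_j$ be the sums of the first $j$ terms in these expressions for $V(\mathcal C)$ and $V(\mathcal C')$ respectively, with $E_0=F_0=\{0\}$. Put

$$N_j=\{u\in\Pi_{g_j}:uw_j\in F_{j-1}\},$$

so that $\dim(F_j/F_{j-1})=g_j-\dim N_j$. If $N_j=\{0\}$, this number is $g_j\ge\theta h_j\ge\theta\dim(E_j/E_{j-1})$.

Otherwise, take $u\in N_j$ of largest degree, and let $0\le s\le h_j-g_j$. Then $x^su\in\Pi_{h_j}$. Because the gaps are nonincreasing,

$$x^suw_j\in x^sF_{j-1}\subset E_{j-1}.$$

The polynomials $x^su$ with $s\ge1$ have distinct degrees, all larger than any degree in $N_j$. Thus the surjection $v\mapsto vw_j$ from $\Pi_{h_j}$ onto $E_j/E_{j-1}$ has a kernel of dimension at least $\dim N_j+h_j-g_j$. Consequently

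$$\dim(E_j/E_{j-1})\le g_j-\dim N_j=\dim(F_j/F_{j-1}).$$

In both cases $\dim(F_j/F_{j-1})\ge\theta\dim(E_j/E_{j-1})$. Now sum over $j$. ∎

*Proof of Theorem 1.* For $G\subset\mathbb N$, we first count the antichains $\mathcal C\subset G^k$ with $\sum_cc_l\le r$ for all $l$.

Deleting the first coordinate maps $\mathcal C$ injectively into $G^{k-1}$, and so does deleting the second. The two images determine $\mathcal C$: once coordinates $3,\ldots,k$ are fixed, the first coordinates in increasing order must be paired with the second coordinates in decreasing order. Each image is a set $B\subset G^{k-1}$ with $\sum_{b\in B}|b|_1\le(k-1)r$. For any $\beta>0$, the number of such sets is at most

$$e^{\beta(k-1)r}\prod_{b\in G^{k-1}}(1+e^{-\beta|b|_1}).$$

The logarithm of the number of antichains is therefore at most

$$2\beta(k-1)r+2\Big(\sum_{g\in G}e^{-\beta g}\Big)^{k-1}.\tag{5}$$

For $G=\mathbb N$, the inner sum is at most $1/\beta$. Lemma 1 and the choice $\beta=r^{-1/k}$ give (a).

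For (b), use the grid

$$G_\lambda=\{1,\ldots,\lambda-1\}\cup\{b2^s:\lambda\le b<2\lambda,\ s\ge0\},$$

where $b$ and $s$ are integers. Rounding a positive integer $h$ down to $G_\lambda$ gives an integer no smaller than $(1-1/\lambda)h$. Let $\mathcal C^\lambda$ be the result of so rounding all coordinates in $\mathcal C$. By Lemma 2, for every $\mathcal C$ and every integer $\lambda\ge2$,

$$V(\mathcal C^\lambda)\subset V(\mathcal C),\qquad\dim V(\mathcal C^\lambda)\ge(1-1/\lambda)^k\dim V(\mathcal C).\tag{6}$$

Represent $V\in\mathcal H_r$ as in Lemma 1 and set $V^-=V(\mathcal C^\lambda)$. Then $r(V)-r(V^-)\le kr/\lambda$. The maximal elements of $\mathcal C^\lambda$ determine $V^-$, and they form an antichain counted in (5) with $G=G_\lambda$.

Take $\beta=\lambda^{k-1}/r$, so that $\beta\lambda\le1$. Then

$$\sum_{g\in G_\lambda}e^{-\beta g}\le\lambda+\lambda\sum_{s\ge0}e^{-\beta\lambda2^s}\le\lambda[3+\log_2(r/\lambda^k)].$$

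Substitution into (5) proves (b). ∎

## 3 Adaptive low risk hierarchical fits

The loss of an estimator $\tilde\eta$ is $L(\tilde\eta)=q^{-1}|\tilde\eta-\eta|^2$, and its risk is $R(\tilde\eta)=\mathrm EL(\tilde\eta)$. Given any variance estimator $\hat\sigma^2$, the risk and estimated risk of a candidate are

$$R(\hat\eta(V))=q^{-1}[\sigma^2r(V)+|\eta-P_V\eta|^2],$$

$$\hat R(V)=q^{-1}[|My-P_Vy|^2+(2r(V)-q)\hat\sigma^2].$$

Let $\mathcal Q$ be a finite nonempty set of subspaces of $\mathcal F$, and let $\hat V$ minimize $\hat R$ over $\mathcal Q$. The fit $\hat\eta_{\mathcal Q}=\hat\eta(\hat V)$ is the adaptive estimator of Beran (2004). Write

$$R_*=\min_{V\in\mathcal Q}R(\hat\eta(V)),\qquad\rho_*=qR_*/\sigma^2.$$

### 3.1 Upper bounds

**Theorem 2** *Let $W$ be either $L(\hat\eta_{\mathcal Q})$ or $R(\hat\eta_{\mathcal Q})$. For every layout, every $\eta\in\mathcal F$ and every $\sigma^2>0$,*

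$$\mathrm E|W-R_*|\le C\big[\sigma^2q^{-1}\phi(\rho_*)+\mathrm E|\hat\sigma^2-\sigma^2|\big],\tag{7}$$

$$\mathrm E|W-\hat R(\hat V)|\le C\big[\sigma^2q^{-1}\phi(\rho_*)+\sigma^2q^{-1/2}+\mathrm E|\hat\sigma^2-\sigma^2|\big],\tag{8}$$

*in each of the following cases. The constant $C$ is absolute in (a) and depends only on $k$ in (b) and (c).*

*(a) $\mathcal Q$ is arbitrary and $\phi(\rho)=(\rho\ell)^{1/2}+\ell$, where $\ell=\log(4\#\mathcal Q)$. If all but $N$ members of $\mathcal Q$ are hierarchical, then*

$$\ell\le2kq^{1-1/k}+\log(4N+4).\tag{9}$$

*(b) $\mathcal Q\subset\mathcal H$ is closed under sums, and*

$$\phi(\rho)=\rho^{1-1/k}\ \text{ if }k\ge3,\qquad\phi(\rho)=\rho^{1/2}\log^{3/2}(e\rho)\ \text{ if }k=2.$$

*(c) $\mathcal Q$ consists of the spaces (3), where $\mathcal A$ ranges over any collection of families closed under taking subsets and $c$ ranges over any set closed under coordinatewise maxima, and*

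$$\phi(\rho)=[\rho\log\log(16\rho)]^{1/2}.$$

If $|\eta|^2\le aq\sigma^2$, then $\rho_*\le(1+a)q$. By (a), the left sides of (7) and (8) tend to zero uniformly on this ball provided that

$$kq^{-1/k}\to0,\qquad\log(N+1)=o(q),\qquad\sup_{|\eta|^2\le aq\sigma^2}\mathrm E|\hat\sigma^2-\sigma^2|\to0.$$

These limits are the two conclusions of Beran's Theorem 3, now with no restriction on the number of hierarchical candidates. The first condition holds whenever $k\le\log q/\log\log q$. The bound in terms of $\ell$ is of the known type described in the Introduction. What is new in (a) is (9).

If $\mathcal F\in\mathcal Q$, then $\rho_*\le q$ for every $\eta$, so no bound on the signal is needed. In particular, for $\mathcal Q=\mathcal H$ and $k\ge3$, both errors are at most

$$C\big[\sigma^2q^{-1/k}+\mathrm E|\hat\sigma^2-\sigma^2|\big].$$

Bound (7) improves further when $R_*$ is small. Since the theorem holds at each $\eta$, it also applies to pooling or first-difference variance estimators at those means for which they are consistent.

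*Proof.* By scaling, take $\sigma=1$. Define

$$\rho(V)=r(V)+|\eta-P_V\eta|^2,\qquad\Delta(V)=\rho(V)-\rho_*,$$

$$Y(V)=|P_V\epsilon|^2-r(V),\qquad Z(V)=\epsilon'(\eta-P_V\eta),$$

$$T=\max_{V\in\mathcal Q}\{|Y(V)|+2|Z(V)|-\Delta(V)/4\}.$$

Fix $V_*\in\mathcal Q$ with $\Delta(V_*)=0$. The constant $C$ may change from line to line.

*Reduction to $T$.* Expanding the squares gives $qL(\hat\eta(V))=\rho(V)+Y(V)$ and

$$q\hat R(V)=\rho(V)+2Z(V)-Y(V)+(|M\epsilon|^2-q)+(2r(V)-q)(\hat\sigma^2-1).$$

Put $D=q|\hat\sigma^2-1|$. The inequality $\hat R(\hat V)\le\hat R(V_*)$ yields $\Delta(\hat V)\le2T+\Delta(\hat V)/4+2D$, and hence $\Delta(\hat V)\le3(T+D)$. Moreover,

$$|qL(\hat\eta_{\mathcal Q})-\rho_*|\le T+\tfrac54\Delta(\hat V),$$

$$|q\hat R(\hat V)-\rho_*|\le T+\tfrac54\Delta(\hat V)+\big||M\epsilon|^2-q\big|+D.$$

We have $\mathrm E\big||M\epsilon|^2-q\big|\le(2q)^{1/2}$, and Jensen's inequality passes from loss to risk. It therefore remains to prove

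$$\mathrm ET\le C\phi(\rho_*).\tag{10}$$

We use two standard bounds. For $x>0$, a vector $b$, and a symmetric matrix $B$ with operator norm at most 1, each of the events

$$|\epsilon'B\epsilon-\operatorname{tr}B|>2\|B\|_F\sqrt x+2x,\qquad|\epsilon'b|>|b|\sqrt{2x}\tag{11}$$

has probability at most $2e^{-x}$. Here $\|\cdot\|_F$ is the Frobenius norm. For the first bound, see Boucheron, Lugosi and Massart (2013, Example 2.12).

*Case (a).* By (11), outside an event of probability $e^{\ell-x}$, every $V\in\mathcal Q$ satisfies

$$|Y(V)|+2|Z(V)|\le5\sqrt{\rho(V)x}+2x\le5\sqrt{\rho_*x}+\Delta(V)/4+27x.$$

Integrating this tail bound proves (10). Theorem 1(a) with $r=q$ gives (9).

*Partitions for cases (b) and (c).* Now $\rho_*\ge1$, since each candidate contains the constants. Fix $t\ge1$ and put

$$r=\rho_*+t,\qquad\mathcal Q_t=\{V\in\mathcal Q:\Delta(V)\le t\}\subset\mathcal H_r.$$

We construct an integer $I\ge0$, numbers $H_1,\ldots,H_{I+1}\ge1$ with $\#\mathcal Q_t\le e^{H_{I+1}}$, and for each $1\le i\le I$ a partition of $\mathcal Q_t$ into at most $e^{H_i}$ groups. Any two members $V,V'$ of a group in the $i$-th partition will lie in a common *candidate* $V''\in\mathcal Q$ with

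$$r(V'')-\min\{r(V),r(V')\}\le Cr2^{-i}.\tag{12}$$

In case (b), take $I=\lfloor k^{-1}\log_2r\rfloor$. Group the spaces according to $V^-$ in Theorem 1(b), with $\lambda=2^i$. The sum $V''=V+V'$ satisfies (12), because $r(V+V')-r(V)\le r(V')-r(V^-)$. The two parts of Theorem 1 allow

$$H_i=C2^{i(k-1)}(I+2-i)^{k-1},\qquad1\le i\le I+1.\tag{13}$$

In case (c), take $I=\lfloor\log_2r\rfloor$ and fix a representation $V=V(\mathcal A,c)$ of each member of $\mathcal Q_t$. If factor $l$ occurs in some set of $\mathcal A$, let $\bar c_l$ be the smaller of $c_l$ and the number of observed levels of that factor. Otherwise let $\bar c_l=1$. Then $V=V(\mathcal A,\bar c)$. Also $\bar c_l\le r$, because $V$ contains $\bar c_l$ independent powers of $x_l$.

Group the spaces according to $\mathcal A$ and the rounding of $\bar c$ down to $G_\lambda^k$, with $\lambda=2^i$. For two members of a group, take $V''=V(\mathcal A,c\vee c')=V(\mathcal A,\bar c\vee\bar c')$. The vector $\bar c\vee\bar c'$ has the same rounding as $\bar c$ and $\bar c'$. Hence (6) gives $r(V'')\le(1-2^{-i})^{-k}\min\{r(V),r(V')\}$, which implies (12). There are at most $2^{2^k}$ families $\mathcal A$, and $G_\lambda$ has at most $\lambda(2+\log_2r)$ elements in $[1,r]$. Since also $\#\mathcal Q_t\le2^{2^k}r^k$, we may take

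$$H_i=C[i+\log\log(16r)],\qquad1\le i\le I+1.\tag{14}$$

Summing (13) or (14) shows that, in either case,

$$\sum_iH_i\le C\phi(r),\qquad\sum_iH_i^{1/2}\le C\phi(r)^{1/2},\qquad\sum_i(r2^{-i}H_i)^{1/2}\le C\phi(r).\tag{15}$$

For example, under (13) the last sum is $Cr^{1/2}\sum_i2^{i(k-2)/2}(I+2-i)^{(k-1)/2}$. This is $O(r^{1-1/k})$ for $k\ge3$ and $O(r^{1/2}(I+1)^{3/2})$ for $k=2$.

*From dimension to distance.* Define the metric $d$ by

$$d(V,V')^2=\|P_V-P_{V'}\|_F^2+|(P_V-P_{V'})\eta|^2.$$

As in Kneip's (1994) analysis of ordered families, near-optimal risk controls the second term. Suppose that $V\in\mathcal Q_t$, $V\subset V''\in\mathcal Q$ and $m=r(V'')-r(V)$. Then $\|P_{V''}-P_V\|_F^2=m$. Because $\rho(V'')\ge\rho_*$,

$$|(P_{V''}-P_V)\eta|^2=\rho(V)-\rho(V'')+m\le t+m.$$

By (12), each group in the $i$-th partition thus has diameter at most $C(t+r2^{-i})^{1/2}$. In addition, $d(V,V_*)^2\le6r$ throughout $\mathcal Q_t$.

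*Chaining.* Choose a representative of each group. For $V\in\mathcal Q_t$, let $V_i$ represent its group in the $i$-th partition, and put $V_0=V_*$ and $V_{I+1}=V$. With $H_0=0$, the pair $(V_{i-1},V_i)$ takes at most $e^{H_{i-1}+H_i}$ values, and

$$d(V_{i-1},V_i)^2\le C(t+r2^{-i}).$$

By (11) and a union bound, the largest absolute increment of $Y$ or $Z$ over at most $e^H$ pairs, each at squared distance at most $v$, has $L^{8k}$ norm at most $C(\sqrt{vH}+H)$ when $H\ge1$. Also $Y(V_*)$ and $Z(V_*)$ have $L^{8k}$ norm at most $C\sqrt r$. Hence $U(t)=\max_{V\in\mathcal Q_t}\{|Y(V)|+2|Z(V)|\}$ satisfies

$$\|U(t)\|_{8k}\le C\sqrt r+C\sum_{i=1}^{I+1}\Big[\sqrt{(t+r2^{-i})H_i}+H_i\Big]\le C\Big[\phi(r)+\sqrt{t\phi(r)}\Big],\tag{16}$$

where the last step uses (15).

*Peeling.* Let $t_j=2^j\phi(\rho_*)\ge2^j$ for $j\ge0$. On $[1,\infty)$, the function $\phi$ is increasing, $\phi(2u)\le C\phi(u)$, and $\phi(u)\le Cu^{1-1/(2k)}$. Therefore

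$$\phi(\rho_*+t_j)\le\phi(2\rho_*)+\phi(2t_j)\le Ct_j2^{-j/(2k)}.$$

Now (16) gives $\|U(t_j)\|_{8k}\le Ct_j2^{-j/(4k)}$, so that

$$\mathrm E[U(t_j)-t_j/8]_+\le\frac{\mathrm EU(t_j)^{8k}}{(t_j/8)^{8k-1}}\le C2^{-j}\phi(\rho_*).$$

Since $T\le U(t_0)+\sum_{j\ge1}[U(t_j)-t_j/8]_+$, inequality (10) follows. ∎

### 3.2 Lower bounds

Here $\sigma^2$ is taken as known, which only strengthens the bounds. A *selection rule* is an estimator $\hat\eta(\tilde V)$ in which $\tilde V\in\mathcal Q$ may depend on the data in any way. Define

$$\Gamma(\mathcal Q)=\inf_{\tilde V}\ \sup_{|\eta|^2\le2q\sigma^2}\sigma^{-2}[R(\hat\eta(\tilde V))-R_*].$$

**Theorem 3** *There is an absolute constant $\kappa>0$ for which the following hold.*

*(a) In a complete balanced layout with $s\ge2$ levels per factor and $\mathcal Q=\mathcal H$, every estimator $\tilde\eta$ satisfies*

$$\sup_{\eta\in\mathcal F}[R(\tilde\eta)-R_*]\ge\kappa\sigma^2k^{-1}q^{-1/k}.$$

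*(b) In the same layout, for fixed $k$ and large $s$, $\Gamma(\mathcal H)\ge\kappa k^{-1}q^{-1/k}$. Moreover, some $\mathcal Q\subset\mathcal H$ has $\Gamma(\mathcal Q)\ge\kappa k^{-1/2}q^{-1/(2k)}$.*

*(c) For arbitrarily large $q$, there are layouts with $k\le2\log_2(2q)$ two-level factors in which $\Gamma(\mathcal H)\ge1/30$.*

*(d) Suppose the powers of $x_l$ may be replaced by any ordered basis that begins with the constant. For arbitrarily large $q$, there are then two-way layouts and bases for which the class $\mathcal Q$ of all lower set submodels has $\Gamma(\mathcal Q)\ge1/10$.*

Part (a) shows that the worst-case rate in Theorem 2(b) is minimax among all estimators for $k\ge3$, and minimax up to a factor $\log^{3/2}q$ for $k=2$. Part (b) shows that, for fixed $k$, the slower rate in Theorem 2(a) is the right one for selection from arbitrary subclasses. Parts (c) and (d) show that restrictions on the number of factors and on the bases are both needed.

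We have not determined what happens for $k$ between the orders $\log q/\log\log q$ and $\log q$. Nor do we claim that the logarithmic factors in Theorem 2(b) and (c) are sharp.

*Proof.* Take $\sigma=1$.

(a) We combine the antichain device used for isotonic regression by Han et al. (2019) with a sparse prior in the manner of Donoho and Johnstone (1994).

Products of orthonormal polynomials give an orthonormal basis of $\mathcal F$ indexed by $\{1,\ldots,s\}^k$. The hierarchical spaces are spanned by lower sets of this basis. The largest layer $\{c:|c|_1=m\}$ has $K$ elements, where $q/(ks)\le K\le q/s$. Let $A_0$ be the union of the layers below it. Adding any subset of the layer to $A_0$ gives a lower set.

Give the coefficients of $\eta$ independent priors. They are $N(0,\tau)$ on $A_0$ and zero above the layer. On the layer they equal 2 with probability $\pi$ and are zero otherwise. The prior mean of $qR_*$ is at most $\#A_0+\pi K$.

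Let $b(\pi)$ be the Bayes risk for one coefficient in the layer. As $\pi\to0$, its posterior mean tends to zero pointwise, so $\liminf b(\pi)/\pi\ge4$ by Fatou's lemma. Fix $\pi$ with $b(\pi)\ge2\pi$. The prior mean of $qR(\tilde\eta)$ is then at least $\#A_0\,\tau/(1+\tau)+2\pi K$. Letting $\tau\to\infty$ proves (a).

The remaining parts use the following fact. Suppose $\psi_1,\ldots,\psi_K$ are orthonormal and orthogonal to a space $V_0$, and that $\mathcal Q$ contains $V_0+\operatorname{span}\{\psi_i:i\in B\}$ for every $B\subset\{1,\ldots,K\}$. Then

$$\Gamma(\mathcal Q)\ge0.4K/q\quad\text{for all large }q.\tag{17}$$

To prove it, take $\eta\sim N(0,M)$. The posterior is $N(My/2,M/2)$, and $|P_Vy-My/2|=|My|/2$ for every $V\subset\mathcal F$. For every selection rule, the prior mean of $qR$ is therefore $q/2+2q/4=q$. On the other hand,

$$\mathrm E(qR_*)=q-\mathrm E\max_{V\in\mathcal Q}[|P_V\eta|^2-r(V)]\le q-K\,\mathrm E(\chi_1^2-1)_+\le q-0.48K.$$

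Every selection rule has $qR\le|\eta|^2+q$. The contribution of $\{|\eta|^2>2q\}$ to the prior mean of $qR$ thus tends to zero, and (17) follows.

(b) The first assertion is (17) applied to the layer in (a). For the second, form $J=\lfloor K/2\rfloor$ disjoint pairs in that layer. Let $\mathcal Q$ consist of the submodels that add to $A_0$ exactly one member of each pair.

Put $\mu=(q/K)^{1/2}-1\ge s^{1/2}-1$. Independently for each pair, let its coefficients be $(\mu+1,\mu)$ or $(\mu,\mu+1)$ with equal probability. Let all other coefficients vanish. Then $|\eta|^2\le q$ and $qR_*=\#A_0+J(1+\mu^2)$.

In each pair, any rule omits the larger coefficient with probability at least $\Phi(-2^{-1/2})>0.23$, where $\Phi$ is the standard normal distribution function. The prior mean of $q(R-R_*)$ is hence at least $J(0.46\mu-1)$. For large $s$ this exceeds an absolute multiple of $(qK)^{1/2}$, as required.

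(c) We choose a regular fraction at random, as in the Gilbert–Varshamov argument. Let $k=4h$, and let $\mathcal B$ be the family of sets of at most $h$ factors. Then $\#\mathcal B\le\frac32\binom kh$. Choose $m$ with $2\#\mathcal B\le2^m<4\#\mathcal B$, and draw $v_1,\ldots,v_k$ independently and uniformly from $\mathbb F_2^m$. Observe once each distinct cell $((-1)^{v_l\cdot u})_{l\le k}$ with $u\in\mathbb F_2^m$. Thus $q\le2^m$.

The monomials $\prod_{l\in S}x_l$ are characters of this fraction, so any two are equal or orthogonal. For two different sets $S$, they are equal with probability $2^{-m}$. Hence, for some choice of the $v_l$, there are $K\ge\frac12\binom kh$ monomials of order $h$ each of which differs from every other monomial indexed by $\mathcal B$. Any factor that is constant on the fraction can be dropped without changing $\mathcal H$.

Apply (17), with $V_0$ spanned by the monomials of order less than $h$. We have $K\ge\#\mathcal B/3\ge q/12$. Finally, $q\ge K\ge4^h/2$ gives $k\le2\log_2(2q)$.

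(d) Give each factor $2K$ levels, arranged in pairs, and observe the $K$ diagonal $2\times2$ blocks once. Then $q=4K$. Let $u_i$ and $w_i$ be the contrasts within the $i$-th pair of rows and of columns. Begin the row basis with $1,u_1,\ldots,u_K$ and the column basis with $1,w_K,\ldots,w_1$.

On the layout, $u_iw_j=0$ unless $i=j$. The lower set

$$\{c\le(K+1,K+1):c_1+c_2<K+3\}$$

therefore spans $V_0=\operatorname{span}\{1,u_i,w_i:1\le i\le K\}$. The products $u_iw_i$ have index sum $K+3$, so any subset of them may be added. They are orthogonal to one another and to $V_0$. Now (17) applies. ∎

## 4 Example: a mixture experiment

Suppose three ingredients are blended in proportions that are multiples of $1/s$, with $s\ge8$, and that each blend is measured twice. The proportions are three ordinal factors with $s+1$ levels each. Only the $q=(s+1)(s+2)/2$ cells whose proportions sum to one can be observed. Center the scores so that $x_1+x_2+x_3=0$.

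The complete layout has exactly $q$ monomials of total degree $s$. Any subset of them can be added to the monomials of smaller degree, so there are more than $2^q$ hierarchical submodels. A bound of order $(q^{-1}\log\#\mathcal Q)^{1/2}$, applied with this count, does not tend to zero.

Nor can the problem be reduced to unaliased submodels. The additive cubic model spans

$$V=\operatorname{span}\{x_l^j:1\le l\le3,\ 0\le j\le3\},$$

which has dimension 9. Suppose a lower set of nine independent monomials spanned $V$. It could not contain all of $x_1,x_2,x_3$, so it would involve only two variables, say $x_1$ and $x_2$. Its monomials would have degree at most 8. Monomials in $x_1,x_2$ of degree at most $s$ are independent on this design. To represent $x_3^3=-(x_1+x_2)^3$, the lower set would therefore need all four cubic monomials, and hence ten elements. This is a contradiction.

Theorem 1 shows that the hierarchical submodels, aliased or not, produce at most $\exp(6q^{2/3})$ distinct fits. The replication estimator $\hat\sigma^2=q^{-1}|y-My|^2$ satisfies $\mathrm E|\hat\sigma^2-\sigma^2|\le\sigma^2(2/q)^{1/2}$. By Theorem 2(b), the loss, risk and estimated risk of $\hat\eta_{\mathcal H}$ all lie within $C\sigma^2q^{-1/3}$, in mean, of the smallest hierarchical risk. The constant is absolute, and the bound holds for every response surface.
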